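# Critical exponents of chaos in a high-dimensional dynamical system with weak non-reciprocity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Random high-dimensional flows age when their interactions are reciprocal, and numerical work indicates that any non-reciprocity makes them chaotic. We determine this crossover for the noiseless pure spherical $p$-spin flow, with $p\ge3$, reciprocity $\alpha\in[0,1)$ and a random initial condition, taking the dimension to infinity first. We prove that at large times the logarithm of the amplification of a perturbation is of order $(1-\alpha)t+t^{1/3}$, uniformly in $\alpha$. The maximal Lyapunov exponent is therefore of order $1-\alpha$, and exponential growth takes over at times of order $(1-\alpha)^{-3/2}$. The time-averaged norm of the force is of order $(1-\alpha+t^{-2/3})^{5/4}$, which gives the exponents $5/2$ and $3/2$ measured by Fournier and Urbani. No stationarity or scaling ansatz is assumed.

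***Introduction –*** When many degrees of freedom interact through symmetric random couplings, they descend a rough energy landscape ever more slowly [1]. When the two directions of each coupling are independent, they can sustain chaotic motion [2]. Neural circuits and ecosystems lie between these extremes. It has long been argued that even a weak asymmetry interrupts aging [3–5], so that the reciprocal point $\alpha=1$ is critical.

Fournier and Urbani [6] studied this regime by integrating the dynamical mean field theory (DMFT) of Gaussian force fields. They found a positive maximal Lyapunov exponent (MLE) for $\alpha<1$. They also observed a collapse of the squared force,

$$\Phi(t)=(1-\alpha)^{\gamma}\varphi\big(t(1-\alpha)^{\beta}\big),\qquad \gamma=5/2,\quad\beta=3/2. \tag{1}$$

For the spherical model, the distance from marginal stability was found in [7] to vanish like $(1-\alpha)^\nu$ with $\nu\simeq1$. These results are numerical. The MLE was computed analytically at $\alpha=0$ [8], where the equations have no memory term. At $\alpha=1$, Sellke proved that low-temperature Langevin dynamics reaches the threshold energy [9].

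In this work we derive the three exponents for the pure spherical model, together with the exponent of the MLE. We rewrite the DMFT as an ordinary differential equation for a unit vector indexed by trees. In this representation the energy cannot exceed the threshold, and this forces the system to keep moving. The motion is paid for by the work of the non-reciprocal force. Our main estimate shows that each unit of work multiplies the typical size of a tree by a large factor. The mean size of a tree is exactly the amplification of a perturbation.

***The model –*** Let $X(t)\in\mathbb R^N$ solve $\dot X=-\mu(t)X+f(X)$, where $f$ is a centered Gaussian field with

$$\mathbb E[f_i(X)f_j(Y)]=\delta_{ij}\,h\Big(\frac{X\cdot Y}N\Big)+\alpha\,h'\Big(\frac{X\cdot Y}N\Big)\frac{Y_iX_j}{N}. \tag{2}$$

Here $h(z)=\sum_{j=1}^ka_jz^j$ with $a_j\ge0$, $a_k>0$ and $k\ge2$. The initial condition is uniform on $|X|^2=N$ and independent of $f$. We write $\varepsilon=1-\alpha\in(0,1]$.

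Our main object is the *pure spherical model*, with $h(z)=z^k$, $k=p-1$ and $\mu=X\cdot f(X)/N$. We also consider the two models of [6]:

- the *confined pure model*, with $h=2g^2z^2$ and $\mu=|X|^2/N$;
- the *mixed model*, with $h=a_1z+a_2z^2$ and $\mu=\mu_0+|X|^2/N$, where $\mu_0\ge0$.

All observables are limits as $N\to\infty$ at fixed time. The squared force is $\Phi(t)=\lim|\dot X|^2/N$. For two copies with initial overlap $\rho$, the amplification of a perturbation is

$$D(t)=\lim_{\rho\uparrow1}\lim_{N\to\infty}\frac{|X^1(t)-X^2(t)|^2}{|X^1(0)-X^2(0)|^2}.$$

Bounds on the MLE will mean bounds on both the lower and the upper limit of $(2t)^{-1}\log D(t)$. In the spherical model, the distance from marginal stability is $\Delta(t)=(1+\alpha)\sqrt k-\mu(t)$.

**Theorem 1.** *Consider the pure spherical model with $k\ge2$, and put $\sigma_t=\varepsilon+t^{-2/3}$. There are $c,K,t_*>0$, depending only on $k$, such that for all $\alpha\in[0,1)$ and $t\ge t_*$:*

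1. $c\,(\varepsilon t+t^{1/3})\le\log D(t)\le K(\varepsilon t+t^{1/3})$.
2. $\sqrt{\Phi(t)}\ge c\,\sigma_t^{5/4}$ *and* $\frac2t\int_{t/2}^t\sqrt\Phi\le K\sigma_t^{5/4}$.
3. $\Delta(t)\ge c\,\sigma_t$ *and* $\frac2t\int_{t/2}^t\Delta\le K\sigma_t$.
4. *If $\varepsilon\le c$ and $0\le\rho\le1-\exp(-ct\sigma_t)$, the overlap of the two copies at time $t$ is at most $0.85$.*

*In particular the MLE is of order $1-\alpha$, and the long-time average of $\sqrt\Phi$ is of order $(1-\alpha)^{5/4}$. These two conclusions also hold for the confined pure model, with constants depending on $g$.*

At $t=\tau\varepsilon^{-3/2}$ we have $\sigma_t=\varepsilon(1+\tau^{-2/3})$. Parts 2 and 3 thus give $\beta=3/2$, $\gamma=5/2$ and $\nu=1$, with pointwise lower bounds and time-averaged upper bounds. If $\Phi$ has a limit, that limit is of order $(1-\alpha)^{5/2}$.

***Dynamical Mean Field Theory –*** In integral form, the DMFT equations of [6] for the response $R$ and the two-copy correlation $C_\rho$ are

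$$\begin{aligned}
\partial_tR(t,s)&=-\mu(t)R(t,s)+\alpha\int_s^th'(C(t,u))R(t,u)R(u,s)\,du,\qquad R(s,s)=1,\\
C_\rho(t,t')&=\rho R(t,0)R(t',0)+\int_0^t\!\!\int_0^{t'}R(t,s)R(t',s')\,h(C_\rho(s,s'))\,ds'ds .
\end{aligned}\tag{3}$$

Here $C=C_1$ and $D(t)=\partial_\rho C_\rho(t,t)|_{\rho=1}$. Away from $\alpha=1$ we use the following result, proved in the End Matter (EM).

**Theorem 2.** *Let $\alpha\in[0,1)$ and let $h$ be as in (2). Consider a solution of (3) with $\mu$ continuous and bounded, and with $C(t,t)$ bounded away from $0$ and $\infty$. Then $D(t)\ge c\exp(ct)$, where $c>0$ depends only on $h$, on these bounds and on a lower bound for $\varepsilon$. The hypotheses hold for the DMFT of the mixed model when $(1+\alpha)\sqrt{a_1}>\mu_0$.*

For the rest of the main text we consider the pure spherical model. Constants, including those implied by $\lesssim$ and $\asymp$, depend only on $k$.

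A *tree* is either a leaf $\bullet$ or an ordered $k$-tuple of trees. We write $|\tau|$ for its number of leaves. On the space $\ell^2$ of real square-summable functions on trees, define

$$G(x)_\bullet=0,\qquad G(x)_{(\tau_1,\dots,\tau_k)}=x_{\tau_1}\cdots x_{\tau_k},\qquad E(x)=\langle x,G(x)\rangle .$$

Then $\langle G(x),G(y)\rangle=\langle x,y\rangle^k$. Let $G'$ be the derivative of $G$, and let $x_t$ solve

$$\dot x=v(x):=G(x)+\alpha G'(x)^*x-\mu x,\qquad\mu=(1+\alpha k)E(x),\qquad x_0=\delta_\bullet . \tag{4}$$

This polynomial flow preserves the set $S_+$ of unit vectors with non-negative entries. The EM shows that it is the large-$N$ limit of the model, with the same $\mu$ and with

$$C_\rho(t,s)=\sum_\tau\rho^{|\tau|}x_\tau(t)x_\tau(s),\qquad\Phi=|\dot x|^2,\qquad D=\sum_\tau|\tau|\,x_\tau^2 . \tag{5}$$

A related tree basis for random matrix iterations appears in [10].

To recover (3), define $R$ by its first line and put $y_t=R(t,0)\delta_\bullet+\int_0^tR(t,s)G(x_s)ds$. Since $G'(x_t)^*G(x_s)=h'(C(t,s))x_s$, the difference $y-x$ solves a homogeneous linear Volterra equation with zero initial value. Hence $y=x$, and the second line of (3) follows.

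The flow is also well posed in $\ell^2$ with weight $|\tau|$. The number of leaves is additive, so $\dot D=2(1+\alpha)\sum|\tau|x_\tau G(x)_\tau-2\mu D$ and $\sum|\tau|G(x)_\tau^2=kD$. The Cauchy–Schwarz inequality gives

$$\log D(t)\le2\int_0^t\Delta . \tag{6}$$

***The force near the threshold –*** For $x\in S_+$, let $P_n$ project on trees with at most $n$ leaves, and set

$$F(n)=|P_nx|^2,\quad m_n=F(n)-F(n-1),\quad Q(u)=\min\{n:F(n)\ge u\},\quad\phi(n)=|(1-P_n)G(P_nx)|^2 .$$

We add an index to specify the vector or the time. Put $w(u)=\sqrt k\,u^{(k-1)/2}$. Let $w^x$ multiply the entries at *level* $|\tau|=n$ by $w^x_n=w(F(n-1))$. Finally, let

$$E_*=\int_0^1w=\frac{2\sqrt k}{k+1},\qquad e(x)=E_*-E(x).$$

Up to normalization, $E_*$ is the threshold energy of [1] and the algorithmic threshold of [11,12]. The next lemma is a quantitative form of this threshold. Its use of orthogonal increments is in the spirit of [11,13].

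**Lemma 1.** *For $x\in S_+$ we have $e(x)\ge0$. For every positive $e\ge e(x)$:*

- (a) $|G(x)-w^xx|^2\lesssim e$ *and* $|E_*-\sum w^x_nm_n|\lesssim e$;
- (b) $\sum F(n)^{k-2}m_n^2\lesssim e$ *and* $\sum m_n\phi(n)\lesssim e$;
- (c) $\log Q(2/3)-\log Q(1/2)\ge c/\sqrt e-2$.

*Proof.* Take independent uniform variables $U_1,\dots,U_k$ on $(0,1)$. Put $U=\max U_i$, $M=Q(U)$ and $S=\sum Q(U_i)$. The squared norm of $G(x)$ at level $n$ is $\mathbb P(S=n)$, and $\phi(n)=\mathbb P(M\le n<S)$. Also $F(S-1)\ge F(M)\ge U$. The density of $U$ is $w^2$, so $\mathbb E[1/w(U)]=E_*$. Completing the square at each level gives

$$2e(x)=\sum_{n}\frac{|(G(x)-w^xx)_n|^2}{w^x_n}+\Big(E_*-\sum_n w^x_nm_n\Big)+\mathbb E\Big[\frac1{w(U)}-\frac1{w(F(S-1))}\Big].$$

Levels with $w^x_n=0$ are omitted, since $G(x)$ vanishes there. All three terms are non-negative, the second because it is the error of a lower Riemann sum. This proves $e(x)\ge0$ and (a). It also gives $\mathbb E[F(S-1)-U]\lesssim e$.

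The first bound in (b) follows from

$$F(n)^{k-2}m_n^2\le\int_{F(n-1)}^{F(n)}\big(w^2-(w_n^x)^2\big)\le2\sqrt k\int_{F(n-1)}^{F(n)}(w-w^x_n).$$

For the second, $\sum m_n\phi(n)=\mathbb E[F(S-1)-F(M-1)]\le\mathbb E[F(S-1)-U]+\mathbb E\,m_M$, and $\mathbb E\,m_M\le k\sum F(n)^{k-1}m_n^2$.

For (c), let $(b_j-p_j,b_j]$ be the interval of $u$ on which $2^j\le Q(u)<2^{j+1}$. Consider the event that $U_1,U_2$ lie in its lower half and $U\le b_j-p_j/2$. These events are disjoint and have probability $\gtrsim p_j^2b_j^{k-2}$. On the $j$-th one, $S\ge2^{j+1}$, so $F(S-1)-U\ge p_j/2$. Thus $\sum p_j^3b_j^{k-2}\lesssim e$. The dyadic blocks meeting $[Q(1/2),Q(2/3)]$ have $b_j\ge1/2$ and total mass at least $1/6$. By Hölder's inequality there are at least $c/\sqrt e$ of them. ∎

By (b), $m_n\lesssim\sqrt e$ whenever $F(n)\ge1/20$. We use this bound on atoms without further comment.

Define $\eta=\varepsilon+\alpha e(x)\in[\varepsilon,1]$. A direct computation gives

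$$\Delta=(1+\alpha k)\,e(x)+\varepsilon\sqrt k\,\frac{k-1}{k+1}\asymp\eta . \tag{7}$$

**Lemma 2.** *For all $x\in S_+$ and $\alpha\in[0,1)$, we have $|v(x)|\gtrsim\eta^{5/4}$.*

*Proof.* The operator $V=G'(x)/\sqrt k$ has non-negative entries and satisfies

$$|Vz|^2=|z|^2+(k-1)\langle x,z\rangle^2,\qquad\langle G(x),Vz\rangle=\sqrt k\,\langle x,z\rangle .$$

It maps $x^\perp$ isometrically into $G(x)^\perp$. Projecting (4) on $x^\perp$ therefore gives $|v|\ge(1-\alpha\sqrt k)\sqrt{1-E^2}$. Since $0\le E\le E_*<1$, this settles the case $\alpha\le1/k$.

For $\alpha>1/k$,

$$2\sqrt{\alpha k}-\mu=(1+\alpha k)e(x)+E_*(1-\sqrt\alpha)(k\sqrt\alpha-1)\gtrsim\eta .$$

Hence $\mu=2\sqrt{\alpha k}\cos\vartheta$ with $\sqrt\eta\lesssim\vartheta\le\pi/2$. Put $n=\lceil2\pi/\vartheta\rceil$, $y_i=\alpha^{i/2}\langle x,V^ix\rangle\ge0$ and $Y=\max_{0\le i\le n}y_i\ge1$. For $1\le i\le n$ we have $\alpha^{i-1}|V^ix|^2\le1+(k-1)\sum_{j<i}y_j^2\le kiY^2$. Testing (4) against $V^ix$ gives

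$$|y_{i+1}-2\cos\vartheta\,y_i+y_{i-1}|\le|v|\sqrt n\,Y .$$

Consider the sinusoid of frequency $\vartheta$ that agrees with $y$ at $i=0,1$, and call its amplitude $A$. Since $|\sin j\vartheta/\sin\vartheta|\le j$, it differs from $y$ by at most $|v|n^{5/2}Y$ for $0\le i\le n$. If $|v|n^{5/2}\le1/4$, then $Y\le4A/3$ and the difference is at most $A/3$. But the sinusoid takes a value at most $-A/\sqrt2$ at one of these integers. This contradicts $y_i\ge0$. ∎

***The work of the non-reciprocal force –*** Equation (4) reads $\dot x=\alpha\nabla E+\varepsilon G(x)-\mu x$. Define the work per unit of non-reciprocity by $\Psi(t)=\int_0^t\langle G(x),\dot x\rangle$. Then

$$\dot\eta=\varepsilon\dot\Psi-\Phi,\qquad|\dot\Psi|\le\sqrt\Phi . \tag{8}$$

We now show that near the threshold, $\Psi$ measures how much mass has moved to larger trees.

The first step is a rigidity property: two near-threshold vectors that share some mass above a level are almost parallel below it. Define

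$$\theta_n(x,y)=\Big|\frac{P_nx}{|P_nx|}-\frac{P_ny}{|P_ny|}\Big|,\qquad\pi_j=\sum_{|\tau|=j}\min(x_\tau,y_\tau)^2,\qquad\delta(n)=\sum_{j>n}\pi_j .$$

For $j\le n$, the triangle inequality gives

$$\Big|\sqrt{F_x(j)/F_x(n)}-\sqrt{F_y(j)/F_y(n)}\Big|\le\theta_n . \tag{9}$$

**Lemma 3.** *Let $x,y\in S_+$ have $e(x),e(y)\le e$. If $F_x(n),F_y(n)\ge1/20$, then $\delta(n)\,\theta_n(x,y)\lesssim\sqrt e$.*

*Proof.* Call such $n$ admissible. The Gram determinant $\omega(n)^2=F_x(n)F_y(n)-\langle P_nx,P_ny\rangle^2$ is non-decreasing, and $\omega(n)\asymp\theta_n$ for admissible $n$. We first show that for admissible $n<n'$,

$$\omega(n)^2\big(\delta(n)-\delta(n')\big)\lesssim\mathcal E:=\sqrt e\,\omega(n')+e+\phi_x(n')+\phi_y(n'). \tag{10}$$

Let $\bar x,\bar y$ be the normalizations of $P_{n'}x,P_{n'}y$. Put $\chi(j)=\langle P_j\bar x,P_j\bar y\rangle$ and $\chi_j=\chi(j)-\chi(j-1)$. By homogeneity and Lemma 1(a), $P_{n'}G(\bar x)=w^{\bar x}\bar x+O(\sqrt e)$, and likewise for $\bar y$. The squared norm of $P_{n'}(G(\bar x)-G(\bar y))$ is $O(\omega(n')^2)$, and is at least $2-2\chi(n')^k-K(\phi_x+\phi_y)(n')$. Therefore

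$$|w^{\bar x}\bar x-w^{\bar y}\bar y|^2\ge2-2\chi(n')^k-K\mathcal E .$$

Both vectors on the left have norm at most one, because $\int_0^1 w^2=1$. It follows that $\sum w_j^{\bar x}w_j^{\bar y}\chi_j\le\chi(n')^k+K\mathcal E$. By Taylor's formula, Cauchy–Schwarz and Lemma 1(b), $\chi(n')^k\le\sum k\chi(j-1)^{k-1}\chi_j+Ke$. Together these give

$$\sum_j\Big[(F_{\bar x}F_{\bar y})^{(k-1)/2}-\chi^{k-1}\Big](j-1)\;\chi_j\lesssim\mathcal E .$$

Every term is non-negative. For $n<j\le n'$, the bracket is $\gtrsim\omega(n)^2$ and $\chi_j\ge\pi_j$. This proves (10).

Let $M\le1$ be the supremum of $\delta(n)\omega(n)$ over admissible $n$. Fix such an $n$, and write $\delta=\delta(n)$. If $\delta\le K\sqrt e$, then $\delta\omega(n)\le K\sqrt e$. Otherwise, for $K$ large, all atoms $\pi_j$ above $n$ are at most $\delta/8$. The levels $n'$ with $\delta/4\le\delta(n')\le3\delta/4$ then carry $\pi$-mass at least $\delta/4$. By Lemma 1(b), one of them has $(\phi_x+\phi_y)(n')\lesssim e/\delta$. For this level, (10) gives $(\delta\omega(n))^2\lesssim\sqrt e\,M+e$. Thus $M^2\lesssim\sqrt eM+e$, and $M\lesssim\sqrt e$. ∎

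Put $\kappa=(k-1)E_*/4$. For times $s<t$, define the additive error

$$\mathcal D_n(s,t)=\log\frac{F_t(n)}{F_s(n)}+\frac{\Psi(t)-\Psi(s)}{\kappa}.$$

**Lemma 4.** *Let $e$ be small. Suppose that $e(x_u)\le e$ on $[s,t]$ and that this arc has length at most $e^{1/5}$. If $F_s(n_0)\in[1/10,9/10]$, then*

$$\theta_{n_0}(x_s,x_t)+|\mathcal D_{n_0}(s,t)|\lesssim\sqrt e\log(1/e).$$

*Proof.* Put $d=e^{1/5}$, $x=x_s$ and $q(n)=1-F_x(n)$. Let $y$ be any point of the arc, and put $\lambda^2=F_y(n_0)/F_x(n_0)$. If $q(n)\ge d$, then $\delta(n)\ge(\sqrt{q(n)}-d)^2\ge q(n)/4$. Lemma 3 gives $\theta_{n_0}\lesssim\sqrt e$. Using it with (9), at level $\max(n,n_0)$, we obtain for $q(n)\ge d$

$$\big|\sqrt{F_y(n)}-\lambda\sqrt{F_x(n)}\big|\lesssim\frac{\sqrt e}{\max(q(n),d)}. \tag{11}$$

If $q(n)\le2d$, then $|F_y(n)-F_x(n)|\le2d\sqrt{q(n)}+d^2\lesssim d^{3/2}=\sqrt e/d$. Some level has $d\le q(n)\le2d$, so $|\lambda-1|\lesssim d^{3/2}$. Hence (11) holds at all levels. Since $w(u)$ is a Lipschitz function of $\sqrt u$, we also get $\sup_n|w^y_n-w^x_n|\lesssim d^{3/2}$.

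Now take $y=x_t$. Along the arc, $G(x_u)=w^yx_u+O(d^{3/2})$ by Lemma 1(a). Therefore

$$\Psi(t)-\Psi(s)=\tfrac12\sum_nw^y_n(m^y_n-m^x_n)+O(\sqrt e).$$

In the terms containing $m^x_n$, replace $w^y_n$ by $\lambda^{k-1}w^x_n$. By (11), this costs at most $K\sqrt e\int_0^1dq/\max(q,d)$. Lemma 1(a) then gives

$$\Psi(t)-\Psi(s)=\tfrac12E_*(1-\lambda^{k-1})+O(\sqrt e\log(1/e)).$$

The main term equals $-\kappa\log\lambda^2+O(d^3)$. ∎

We next pass to long time intervals. Fix a small $\eta_0$, and write $o(1)$ for quantities that vanish as $\eta_0\to0$, uniformly in everything except $k$. By (8), $\dot\eta\le-\sqrt\Phi(\sqrt\Phi-\varepsilon)$. Lemma 2 then provides $\varepsilon_0\le1/2$ and $t_1\ge1$, depending on $\eta_0$ and $k$, such that

$$\eta(t)\le\eta_0\qquad\text{for }t\ge t_1,\ \varepsilon\le\varepsilon_0 .$$

From now on $\varepsilon\le\varepsilon_0$.

Put $a=\kappa\log2$. Suppose that $\Psi\ge\Psi(t)-a$ on $[s,t]$. By (8) and $\eta\ge\varepsilon$, the function $z(u)=\eta(t)+\int_u^t\Phi$ satisfies $z\le\eta+a\varepsilon\le(1+a)\eta$. Changing variables, we get for $0<b<1$

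$$\int_s^t\Phi\,\eta^{-b}\le(1+a)\int_{\eta(t)}^{\eta(s)+a\varepsilon}z^{-b}\,dz . \tag{12}$$

**Lemma 5.** *Let $t_1\le s<t$. Suppose that $\Psi\ge\Psi(s)$ on $[s,t]$ and that $\Psi(t)\le\Psi(s)+a$. If $F_s(n)\in[1/2,4/5]$, then $\mathcal D_n(s,t)=o(1)$.*

The difficulty is that $\Psi$ may rise far and come back. During such an excursion, $F(n)$ is too small for Lemma 4.

*Proof. Discretization.* Cut the trajectory at times $s=u_0<\dots<u_J=t$. Arc $l$ starts at $u_l$ and has length $\eta_l^{1/5}$, where $\eta_l=\eta(u_l)$; the last arc may be shorter. We refer to $u_l$ by its index $l$. By (8), $\eta\le2\eta_l$ on arc $l$, and $|\Psi_{l+1}-\Psi_l|=o(1)$.

On a complete arc, $\int\Phi\gtrsim\eta_l^{29/20}$. Indeed, if $\eta\ge\eta_l/2$ throughout, this follows from Lemma 2. Otherwise (8) gives $\int\Phi\ge\eta_l/4$.

Set $r_l=\eta_l^{12/25}$. On a complete arc, $r_l\lesssim\int\Phi\,\eta^{-97/100}$. Hence (12) gives $\sum_lr_l=o(1)$. Since $12/25<1/2$, Lemma 4 with $e=4\eta_l$ gives

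$$\theta_n(l,l+1),\ |\mathcal D_n(l,l+1)|\le r_l/4\qquad\text{if }F_l(n)\in[1/10,9/10]. \tag{13}$$

Call $(i,j)$ an *excursion* if $j\ge i+2$ and $\Psi_l\ge\max(\Psi_i,\Psi_j)$ for $i<l<j$. This implies $\Psi_j-\Psi_i=o(1)$. We claim that every excursion satisfies

$$\theta_n(i,j),\ |\mathcal D_n(i,j)|\le r_i+\dots+r_{j-1}\qquad\text{if }F_i(n)\in[1/5,3/5]. \tag{14}$$

*Tracking one level.* Take any $i<j$ with $\Psi_l\ge\Psi_i-o(1)$ for $i\le l\le j$, and with $\Psi_j\le\Psi_i+a$. List the indices in $[i,j]$ at which $\Psi_l\le\Psi_i+a$. Two consecutive entries form either a single step or an excursion starting at height $\Psi_i+a-o(1)$. Assume (14) for these excursions, and let $F_i(n)\in[1/2,4/5]$.

Proceed along the list. As long as the accumulated error is at most $\sum r_l$,

$$F_l(n)=F_i(n)\exp\big(-(\Psi_l-\Psi_i)/\kappa\big)+o(1).$$

This lies in $[1/10,9/10]$, and it lies in $[1/5,3/5]$ at the start of an excursion. So (13) or (14) applies to the next pair. We conclude that $\theta_n(i,j)$ and $|\mathcal D_n(i,j)|$ are at most $r_i+\dots+r_{j-1}$, where each single step of the list contributes only $r_l/4$.

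*Induction.* We prove (14) by induction on $j-i$. For an excursion $(i,j)$, the list contains $i,i+1,j-1,j$. Its own excursions are therefore shorter, and tracking applies.

Track the levels $n_1=Q_i(2/3)$ and $n_2=Q_i(3/4)$. The second gives $|P_{n_2}(x_i-x_j)|=o(1)$, so $\delta(n_1)\ge1/12-o(1)$. Lemma 3 then yields the much better estimate

$$\theta_{n_1}(i,j)\lesssim\sqrt{\eta_i}+\sqrt{\eta_{j-1}}=o(1)(r_i+r_{j-1}).$$

If $F_i(n)\in[1/5,3/5]$, then $n<n_1$. Hence $\theta_n\lesssim\theta_{n_1}$ and, by (9), $|\mathcal D_n-\mathcal D_{n_1}|\lesssim\theta_{n_1}$. In the bound on $\mathcal D_{n_1}$, the first and last steps left $\frac34(r_i+r_{j-1})$ unused. This absorbs the new error and proves (14).

Tracking from $0$ to $J$ now proves the lemma. ∎

***Maximum Lyapunov exponent –*** Fix $\eta_0$ small enough for the estimates above and below, and put $L(t)=\log Q_t(3/4)$.

**Lemma 6.** *For $\varepsilon\le\varepsilon_0$ and $t_1\le s\le t$,*

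$$\int_s^t\frac{\Phi}{\sqrt\eta}+\sqrt{\eta(t)}\lesssim\sqrt{\eta(s)}+\varepsilon L(t). \tag{15}$$

*Proof.* Let $\Psi_{\min}$ be the minimum of $\Psi$ on $[s,t]$, and let $M=\lfloor(\Psi(t)-\Psi_{\min})/a\rfloor$. For $0\le m\le M$, let $s_m$ be the last time in $[s,t]$ at which $\Psi=\Psi_{\min}+ma$. Put $s_{M+1}=t$.

Apply Lemma 5 on $[s_m,s_{m+1}]$ at the level $n=Q_{s_m}(2/3)$. For $m<M$ it gives $F_{s_{m+1}}(n)=1/3+o(1)$, so $Q_{s_{m+1}}(1/2)>Q_{s_m}(2/3)$. For $m=M$ it gives $Q_t(3/4)>Q_{s_M}(2/3)$. By Lemma 1(c),

$$L(t)\gtrsim\sum_{m=0}^M\eta(s_m)^{-1/2}.$$

Inequality (12) applies on each of $[s,s_0],[s_0,s_1],\dots,[s_M,t]$. On such an interval $[u,u']$, with $b=1/2$, it reads

$$\int_u^{u'}\frac\Phi{\sqrt\eta}\le2(1+a)\Big(\sqrt{\eta(u)}-\sqrt{\eta(u')}+\frac{a\varepsilon}{2\sqrt{\eta(u)}}\Big).$$

Sum these bounds, and use $\varepsilon/\sqrt{\eta(s)}\le\sqrt{\eta(s)}$ for the first interval. ∎

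*Proof of Theorem 1.* If $\varepsilon\ge\varepsilon_0$, then $\sigma_t$, $\Delta$ and $\Phi$ are of order one for $t\ge1$, by (7) and Lemma 2. Part 1 follows from (6) and Theorem 2. So let $\varepsilon\le\varepsilon_0$, and let $t$ be large.

Put $I(t)=1+\int_0^t\eta$. Lemma 1(c), Markov's inequality, (6) and (7) give

$$\eta(t)^{-1/2}\lesssim L(t)\le\log4+\log D(t)\lesssim I(t). \tag{16}$$

*Upper bounds.* By Lemma 2, $\Phi/\sqrt\eta\gtrsim\eta^2$. Fix $t$. By (15) and (16), for $K$ large the decreasing function $H(s)=\int_s^t\eta^2-K\varepsilon I(t)$ satisfies $H\lesssim(-H')^{1/4}$ on $[t_1,t]$. Thus $H(s)\lesssim(s-t_1)^{-1/3}$. For $2t_1\le s\le t$, Cauchy–Schwarz gives

$$\int_s^{\min(2s,t)}\eta\lesssim s^{1/3}+\sqrt{s\,\varepsilon I(t)} .$$

Summing over dyadic $s$, we get $I(t)\lesssim t^{1/3}+\sqrt{\varepsilon tI(t)}$, and hence $I(t)\lesssim t\sigma_t$. This proves the upper bounds in parts 1 and 3.

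It also provides $s\in[t/4,t/2]$ with $\eta(s)\lesssim\sigma_t$. Starting from this time, (15) gives

$$\int_{t/2}^t\frac\Phi{\sqrt\eta}+\sqrt{\eta(t)}\lesssim\sqrt{\sigma_t}+\varepsilon L(t)\lesssim t\sigma_t^2 . \tag{17}$$

Since $\int_{t/2}^t\sqrt\eta\lesssim t\sqrt{\sigma_t}$, Cauchy–Schwarz yields $\int_{t/2}^t\sqrt\Phi\lesssim t\sigma_t^{5/4}$.

*Lower bounds.* We have $\eta\ge\varepsilon$, and (16) gives $\eta(t)\gtrsim(t\sigma_t)^{-2}$. Together these imply $\eta(t)\gtrsim\sigma_t$. With (7) and Lemma 2, this completes parts 2 and 3.

It remains to show that $L(t)\gtrsim t\sigma_t$. Let $A$ be a large constant.

- If $t\ge A\varepsilon^{-3/2}$, then (17) gives $\varepsilon^2t\lesssim\sqrt\varepsilon+\varepsilon L(t)$. Since $\sqrt\varepsilon\le\varepsilon^2t/A$, we get $L(t)\gtrsim\varepsilon t$.
- If $t\le A\varepsilon^{-3/2}$, then $\sigma_t\asymp t^{-2/3}$, and (17) gives $\sqrt{\eta(t)}\lesssim t^{-1/3}$. By (16), $L(t)\gtrsim t^{1/3}$.

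Part 1 now follows from (16). For part 4, equation (5) gives $C_\rho(t,t)\le\frac34+\frac14\rho^{Q_t(3/4)}$. This is less than $0.85$ when $1-\rho\ge\exp(-L(t))$. The confined pure model is treated in the EM. ∎

The pure model thus has two distinct diverging time scales. The Lyapunov time is of order $(1-\alpha)^{-1}$, much shorter than the crossover time $(1-\alpha)^{-3/2}$. We have not proved convergence to a time-translation invariant state, or the existence of the scaling function in (1). For mixed models we obtain chaos but not the exponents. The opposite order of limits, with $t\to\infty$ at fixed $N$, is a separate question, since stable equilibria are expected near $\alpha=1$ [7].

## End Matter

***The large-$N$ limit –*** We derive (4) and (5) by Gaussian conditioning, following the method of [14]. Give $\mathbb R^N$ the inner product $(X,Y)=X\cdot Y/N$.

Let $\mathcal H_{-1}=\{0\}$, $\mathcal H_0=\mathbb R\delta_\bullet$ and $\mathcal H_{m+1}=\mathcal H_0\oplus\operatorname{span}G(\mathcal H_m)$. These are increasing finite-dimensional spaces. If $u\in\mathcal H_m$ and $\bar u$ is its projection on $\mathcal H_{m-1}$, then $G'(u)^*u=G'(\bar u)^*u\in\mathcal H_{m-1}$. Define a linear map $\iota$ into $\mathbb R^N$ recursively by $\iota\delta_\bullet=X(0)$ and

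$$\iota G(u)=f(\iota u)-\alpha\,\iota\big(G'(u)^*u\big). \tag{18}$$

This is well defined because $G(u)=u^{\otimes k}$ and the right side is a homogeneous polynomial of degree $k$.

We claim that $\iota$ preserves inner products on each $\mathcal H_m$, in probability as $N\to\infty$. Assume this for $\mathcal H_m$. Condition on $X(0)$ and on the successively revealed restrictions of $f$ to $\iota\mathcal H_0,\dots,\iota\mathcal H_{m-1}$. These determine $\iota$ on $\mathcal H_m$. Let $P$ project on $\iota\mathcal H_{m-1}$. The conditional mean of $f(Y)$ is

$$f(PY)+\alpha P f'(PY)^{\mathsf T}(1-P)Y .$$

Indeed, this expression is linear in the revealed data, and by (2) it has the same covariance as $f(Y)$ with every $f(PY')$. The Gaussian remainder has covariance $[(Y,Y')^k-(PY,PY')^k]\,\mathrm{Id}$, plus a matrix of bounded rank and norm.

Take $Y=\iota u$ with $u\in\mathcal H_m$. By (18), its derivative along $\mathcal H_{m-1}$ and the induction hypothesis, the mean is asymptotic to $\iota(G(\bar u)+\alpha G'(\bar u)^*u)$. So $\iota(G(u)-G(\bar u))$ is asymptotic to the remainder. The remainders are asymptotically orthogonal to $\iota\mathcal H_m$ and have inner products $\langle u,u'\rangle^k-\langle\bar u,\bar u'\rangle^k$. The vectors $G(u)-G(\bar u)$ satisfy the same relations with $\mathcal H_m$ and with each other. This proves the claim for $\mathcal H_{m+1}$.

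By (18), any fixed number of Euler steps of the $N$-dimensional flow is asymptotic to the image under $\iota$ of the Euler steps of (4). A standard net bound for Gaussian tensors shows that, with probability tending to one, $f$ has an $N$-independent Lipschitz constant on each fixed ball. The discretization error therefore vanishes uniformly in $N$.

For two copies, take $\mathcal H_0$ two-dimensional and start from unit leaf vectors with overlap $\rho$. Each leaf contributes a factor $\rho$, which gives (5).

***Chaos at finite non-reciprocity –*** We prove Theorem 2. Constants may now depend on $h$ and on the assumed bounds. For given $\mu$, Picard iteration of (3) shows that $R,C\ge0$ and that $C(t,s)=\langle\xi_t,\xi_s\rangle$ for some vectors $\xi_t$. Also $\partial_tC(t,s)\ge-\mu(t)C(t,s)$, so $C(t,s)\ge c$ when $|t-s|\le1$.

For weights $\beta_j\ge a_j$, define the following direct sums over the $j$ with $a_j>0$:

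$$\zeta_t=\bigoplus_j\sqrt{\beta_j}\,\xi_t^{\otimes(j-1)},\qquad\bar\zeta_t=\bigoplus_j\frac{\alpha ja_j}{\sqrt{\beta_j}}\,\xi_t^{\otimes(j-1)} .$$

Work on the full Fock space, the direct sum of all tensor powers of the space containing these vectors, with vacuum $\Omega$. Let $\ell_t$ and $\bar\ell_t$ be left tensor multiplication by $\zeta_t$ and $\bar\zeta_t$. Then $\bar\ell_t^{\,*}\ell_s=\alpha h'(C(t,s))$.

Let $U(t,s)$ be the propagator of $-\mu(t)+\ell_t+\bar\ell_t^{\,*}$. In its Dyson series, cancel adjacent pairs $\bar\ell^{\,*}\ell$ repeatedly. The words that cancel completely sum to $R$, by the first line of (3). Hence

$$U(t,s)=\sum_{n,m\ge0}\ \int\limits_{t>u_1>\dots>u_{n+m}>s}R(t,u_1)\cdots R(u_{n+m},s)\;\ell_{u_1}\cdots\ell_{u_n}\,\bar\ell^{\,*}_{u_{n+1}}\cdots\bar\ell^{\,*}_{u_{n+m}} . \tag{19}$$

Put $\psi(t,s)=U(t,s)\Omega$. The Gram kernel of $\psi(\cdot,0)$ solves

$$\Gamma(t,t')=R(t,0)R(t',0)+\iint R(t,s)R(t',s')\,B(C(s,s'))\,\Gamma(s,s'),\qquad B(z)=\sum\beta_jz^{j-1}. \tag{20}$$

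For $\beta_j=a_j$ the solution is $C$. For $\beta_j=ja_j$ its diagonal is $D$.

The component $\psi_n$ of $\psi(t,s)$ of degree $n$ has norm at most $\exp(K(t-s))(K(t-s))^n/n!$. Also $|\psi|\ge R\ge\exp(-K(t-s))$. Applying Cauchy–Schwarz to the first $O(1+t-s)$ components gives

$$\sum_n|\psi_n|\lesssim\sqrt{1+t-s}\;|\psi| . \tag{21}$$

Now choose $\beta_j=ja_j$ for $j<k$, and $\beta_k=(1-\varepsilon/2)ka_k\ge a_k$. Then $\bar\zeta_t$ is the image of $\zeta_t$ under a fixed operator of norm at most $1-\varepsilon/2$. The operator norm of the $(n,m)$ term of (19) is at most the Hilbert–Schmidt norm of its kernel, hence at most $(1-\varepsilon/2)^m|\psi_{n+m}|$. This is the argument behind Haagerup's inequality [15,16]. With (21), it gives

$$\|U(t,s)\|^2\lesssim\varepsilon^{-2}(1+t-s)\,|\psi(t,s)|^2 .$$

Let $0=n_0<\dots<n_r=\lfloor t\rfloor$ be integers, and put $Z_i=|\psi(n_{i+1}-1,n_i)|^2$. By (20) and submultiplicativity of the norm,

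$$c\le C(t,t)\le\|U(t,0)\|^2\le K\prod_{i<r}K\varepsilon^{-2}(n_{i+1}-n_i)Z_i . \tag{22}$$

To bound $D$, iterate (20) with the kernel $h'(C)=B(C)+\frac12\varepsilon ka_kC^{k-1}$. Group the terms by the pairs of times $(s_i,s_i')$, $1\le i\le r$, at which the second summand is used. The factors between two successive pairs sum to $\langle\psi(s_{i+1},s_i),\psi(s'_{i+1},s'_i)\rangle$, with end pairs $(0,0)$ and $(t,t)$.

All terms are non-negative, so we may restrict to $s_i,s'_i\in(n_i-1,n_i)$. Each second summand is then at least $c\varepsilon$. For $i<r$, discard the Dyson terms with a letter outside $[n_i,n_{i+1}-1]$. This bounds the $i$-th inner product below by $cZ_i$. The last inner product is at least $c$. Using (22),

$$D(t)\ge c\sum_r\ \sum_{0=n_0<\dots<n_r=\lfloor t\rfloor}\ \prod_{i<r}\frac{c\,\varepsilon^3}{n_{i+1}-n_i}.$$

Replace $\varepsilon$ here by its assumed lower bound. The harmonic series diverges, so $c\varepsilon^3\sum_{n\ge1}\exp(-\lambda n)/n=1$ for some $\lambda>0$. By the renewal theorem, the right side is at least a constant times $\exp(\lambda t)$. This proves the first assertion of Theorem 2.

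In [6] the perturbation is applied at a time $t_0\ge0$, and its amplification is $|\psi(t,t_0)|^2$ with $\beta_j=ja_j$. The sum of completely cancelling words is invariant under time reversal. After reversing its tensor factors, $\psi(t,t_0)$ therefore solves a linear equation in $t_0$ with bounded generator. So the MLE does not depend on $t_0$.

***The confined models –*** For the mixed model, take $\beta_j=a_j$, so that $q(t):=C(t,t)=|\psi(t,0)|^2$. The generator of $U$ gives

$$-2\mu q\le\dot q\le2\big(K\sqrt{1+q}-\mu\big)q .$$

Since $\mu=\mu_0+q$, the function $q$ is bounded and $|\dot q|\le Kq$.

Keeping only the terms with $m=0$ in (19), positivity gives $q(t+T)\ge q(t)\,|\psi(t+T,t)|^2$. In $\psi(t+T,t)$, keep only the letters with $j=1$. The resulting components sum to $\exp((1+\alpha)\sqrt{a_1}\,T-\int_t^{t+T}\mu)$, times the probability that a random walk started at zero stays non-negative up to time $T$. The walk has upward rate $\sqrt{a_1}$ and downward rate $\alpha\sqrt{a_1}$, so this probability is at least $1-\alpha$.

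By (21), if $(1+\alpha)\sqrt{a_1}>\mu_0$, we can fix $T$ such that $q(t+T)\ge4q(t)\exp(-2\int_t^{t+T}q)$ for all $t$. Thus $q(t+T)\ge q(t)$ whenever $q(t)$ is small enough, and $\inf q>0$. This completes the proof of Theorem 2.

For the confined pure model, put $y=\sqrt N/|X|$ and change time by $d\tau=\sqrt2\,g\,dt/y$. Then $yX$ follows the spherical flow with $k=2$. With $\mu,\Phi,D$ denoting the spherical quantities,

$$\frac{dy}{d\tau}=\frac1{\sqrt2\,g}-\mu y .$$

Positivity in (4) gives $dE/d\tau\ge1-(k+1)^2E^2$. Hence $\mu\asymp1$ for $\tau\ge1$, and so $y\asymp1$ and $\tau\asymp t$, uniformly in $\alpha$. The two copies have the same $y$, so the confined amplification is $D/y^2$. Its growth rate is therefore of order $\varepsilon$.

Finally, $y''=-\mu y'-\mu'y$ and $|\mu'|\lesssim\sqrt\Phi$, so $\int_0^\tau|y'|\lesssim1+\int_0^\tau\sqrt\Phi$. The confined speed is comparable to $\sqrt\Phi+|y'|$. The lower and upper limits of its time average are therefore of order $\varepsilon^{5/4}$, which completes the proof of Theorem 1.
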